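# When Missingness Determines the Clusters: An Exact Identification Threshold and the Price of Ignoring the Pattern

Claude

*Autonomous unpublished manuscript*

## Abstract

If the views that a sample lacks depend on its cluster, the missing pattern enters the Bayes posterior, and a rule that ignores it can be suboptimal. This recent result assumes that the cluster laws are known, and it does not measure the loss. We address both gaps without a parametric model and without independence between the views. Suppose that $M$ views go missing independently given the cluster, and that the $K$ cluster laws of each view are linearly independent. For almost every prior and mechanism, unlabeled data determine the mechanism when $K<2^{M-1}$, except at $(M,K)=(3,3)$. They then determine the posterior of every sample that lacks at least $\log_2K$ views. Both thresholds are exact: beyond them, identification fails for every such feature law with densities bounded above and away from zero. Below them, we obtain root-$N$ estimators that need no cluster memberships. We also determine the worst-case excess risk of ignoring the pattern, exactly for $K\le3$ and within a factor of two for all $K$.

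## 1 Introduction

Incomplete multi-view clustering groups samples for which only some of $M$ views are recorded. Anonymous (2026) argues that the set of recorded views should itself count as data. The central result of that paper, its Theorem 3.1, which we call the *evidence theorem*, concerns missingness that depends on the cluster alone. It shows that the posterior is proportional to the pattern-agnostic posterior times the likelihood of the pattern, and that the expected log-likelihood ratio is a Kullback-Leibler divergence. It also shows that the pattern-agnostic rule is optimal for all feature laws exactly when all clusters have the same pattern law.

**Related work.** Identification results for clustering with nonignorable missingness usually restrict the cluster laws. Miao et al. (2016) and Sportisse et al. (2024) use parametric families, and du Roy de Chaumaray & Marbac (2023) assume independence within clusters. Recent work on unlabeled mixtures uses marginal independence (Kanamori et al., 2026) or separability (Bonnet-Guerrini et al., 2026).

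Tensor methods give two routes that avoid such restrictions. First, the mask alone is a latent class model (Allman et al., 2009; Casarotti & Mella, 2023), which cannot support more than $2^M/(M+1)$ clusters. Second, one view and the other $M-1$ indicators form an unbalanced tensor. The bound of Bocci et al. (2014, Proposition 8.1 and Corollary 8.4), the closest result to ours, then gives $K\le2^{M-1}-M$. For $M\ge4$ this is optimal for a single complex tensor. Coupling several tensors is known to help uniqueness (Sørensen & De Lathauwer, 2015), and we find exactly how much it helps here.

**Problem 1: the posterior is an oracle quantity.** Both factors in the evidence theorem are defined through the hidden cluster. With unrestricted cluster laws, even complete data do not determine the clusters. It is therefore unclear whether any procedure can use the evidence.

**Problem 2: the loss has no size.** Suboptimality is shown by one example with positive excess risk. General mismatch bounds (Yang et al., 2024) control excess risk by a divergence, but do not give the worst case for a specified mechanism.

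Our contributions are the following.

- We find the exact generic threshold for identifying the mechanism, and exactly which patterns have an identified posterior (Theorem 3.1). The converse rules out every method.
- We reach all patterns under a condition on the posterior alone, and estimate prototypes and decision rules without memberships (Corollary 3.2 and Proposition 3.3).
- Under the hypotheses of the evidence theorem alone, we replace its qualitative conclusion by upper and lower bounds that are within a factor of two (Theorem 3.4).

## 2 Preliminaries

Let $K,M\ge2$. A sample has a cluster $Y\in[K]$ with prior $p_k>0$, Euclidean views $X=(X^{(1)},\dots,X^{(M)})$, and a nonempty set $R\subseteq[M]$ of visible views, called its pattern. We observe $(R,X_R)$. The *feature law* consists of the laws $P_k$ of $X$ given $Y=k$. We write $P_k^S$ for the marginal on the views in $S$, and $\varpi_k(S)=P(R=S\mid Y=k)$. For $s\in\mathbb R^M$ let $s^T=\prod_{m\in T}s_m$. We abbreviate $\{m\}$ to $m$.

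**Assumption 2.1 (Cluster-dependent missingness).** $R$ and $X$ are independent given $Y$.

The evidence theorem's causal model and its Condition (P) imply this assumption. Conversely, any such law fits that model, with a Borel encoding of $X$ as the shared content.

**Assumption 2.2 (Independent indicators).** There is a *table* $t=(t_1,\dots,t_K)$, with $t_k\in(0,1)^M$, such that

$$\varpi_k(S)=\frac{t_k^S\prod_{m\notin S}(1-t_{km})}{Z(t_k)},\qquad Z(s)=1-\prod_m(1-s_m).$$

This is the view-wise independence of Anonymous (2026), conditioned on $R\ne\emptyset$ as in its Lemma E.3.

**Definition 2.3 (Feature laws).** A feature law is *separating* if $P_1^m,\dots,P_K^m$ are linearly independent for each $m$. It is *bounded* if all $P_k$ have densities, bounded above and away from zero, with respect to one product probability measure $\lambda=\bigotimes_m\lambda_m$.

**Definition 2.4 (Identification).** A *competitor* of a model satisfies Assumptions 2.1 and 2.2, has at most $K$ clusters, and gives the same law of $(R,X_R)$. Its feature law is arbitrary. A quantity is *identified* if every competitor gives it the same value after relabeling the clusters.

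The posterior at pattern $S$ is the density of $J_k^S=p_k\varpi_k(S)P_k^S$ with respect to the observable measure $\sum_lJ_l^S$. It is therefore identified exactly when $(J_k^S)_k$ is.

**Observable moments.** Put $w_k=p_k/Z(t_k)$. For $S\neq\emptyset$, let $a_S(s)=(s^T)_{T\subseteq S^c}$, and let $A_S$ be the $2^{M-|S|}\times K$ matrix with columns $w_kt_k^Sa_S(t_k)$. Under both assumptions,

$$\nu_S(B):=\big(P(R\supseteq S\cup T,\ X_S\in B)\big)_{T\subseteq S^c}=A_S\,\big(P_k^S(B)\big)_k. \tag{1}$$

With $a(s)=(s^T)_{T\ne\emptyset}$, the mask has moments

$$\big(P(R\supseteq T)\big)_{T\ne\emptyset}=\sum_kw_k\,a(t_k)=:\Psi(w,t). \tag{2}$$

Finally, let $V_m(t)=\operatorname{span}\{a_m(t_k):k\in[K]\}$, the column space of $A_m$.

## 3 Main Results

All proofs are in Appendix A.

### 3.1 The Exact Threshold

Set $\kappa(M)=2^{M-1}-1$ for $M\ne3$, and $\kappa(3)=2$.

**Theorem 3.1 (When missingness determines the clusters).** *There is a Lebesgue-null set of pairs $(p,t)$, depending only on $K$ and $M$, outside which the following hold under Assumptions 2.1 and 2.2.*

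*(i) Let $K\le\kappa(M)$ and let the feature law be separating. Then $K$, $p$ and $t$ are identified. Under the same relabeling, so is the posterior at every pattern $S$ with $K\le2^{M-|S|}$.*

*(ii) Let $K>2^{M-|S|}$ and let the feature law be separating and bounded. Then the posterior at $S$ is not identified, even if $p$ and $t$ are known.*

*(iii) Let $K>\kappa(M)$ and let the feature law be separating and bounded. Then neither the pattern laws nor the posterior at any pattern is identified.*

*(iv) If $K>2^{M-|S|}$, there are two separating feature laws that give the same observed law and have no common Bayes rule at $S$, even up to relabeling.*

Thus, for separating and bounded feature laws,

$$\text{the posterior at }S\text{ is identified}\iff K\le\min\{\kappa(M),\,2^{M-|S|}\}.$$

In particular, the identified posteriors belong to incomplete samples. The indicators outside $S$ act as noisy labels for the views inside $S$, and a complete sample has no such labels.

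Table 1: Number of clusters for which the mechanism can be identified generically.

| Information used | Bound on $K$ | $M=4$ | $M=5$ | $M=6$ |
|---|---|---|---|---|
| Mask alone (upper limit by parameter count) | $(2^M-1)/(M+1)$ | 3 | 5 | 9 |
| One view and the other indicators (via Bocci et al., 2014) | $2^{M-1}-M$ | 4 | 11 | 26 |
| **All observed data (Theorem 3.1, exact)** | $2^{M-1}-1$ | **7** | **15** | **31** |

Near the threshold, each subspace $V_m$ alone is compatible with a continuum of tables. The main step shows that the $M$ subspaces together leave finitely many tables, among which the mask selects one. For $(M,K)=(3,3)$, the three rows of $t$ can instead slide along a twisted cubic.

### 3.2 Complete Samples and Estimation

The obstruction in part (ii) is an interaction of high order. Excluding such interactions from the posterior is enough to remove it.

**Corollary 3.2 (Every pattern).** *In the setting of Theorem 3.1(i), the entire law of $(Y,X,R)$ is identified within each of the following classes of models.*

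*(i) Some variable $C$ is a function of each single view, and $Y$ is independent of $X$ given $C$.*

*(ii) For a fixed $d\geq1$ with $K\le2^{M-d}$, we have $P(Y=k\mid X)\propto e^{s_k(X)}$, where each $s_k$ is a finite sum of integrable functions of at most $d$ views.*

Class (i) is the content recoverability assumed by Anonymous (2026). Class (ii) leaves the marginal dependence between views unrestricted. It contains nondegenerate Gaussian mixtures with $d=2$, or with $d=1$ if the covariance is shared.

For estimation, take square-integrable vector features $\phi_m(X^{(m)})$ whose first coordinate is $1$. Require the matrix $U_m$ with columns $\mathbb E[\phi_m\mid Y=k]$ to have rank $K$. Such features exist for every separating law. The moments

$$H_m=\int\nu_m(dx)\,\phi_m(x)^\top=A_mU_m^\top$$

have empirical versions $\hat H_m$, computed from $N$ independent samples. Let $\hat\xi$ minimize $\sum_m\|\hat H_m-A_mU_m^\top\|^2$ over a compact set of parameters $\xi=(w,t,U)$ containing the truth. On this set, $w>0$, $t\in(0,1)^{KM}$, and each $U_m$ has first row equal to one.

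**Proposition 3.3 (Estimation without memberships).** *In the setting of Theorem 3.1(i), after relabeling:*

*(i) $\hat\xi-\xi=O_P(N^{-1/2})$.*

*(ii) Let $K\le2^{M-|S|}$, and let $\mathcal H$ be a countable class of rules on $X_S$ whose decision regions form a VC class. One can select $\hat h\in\mathcal H$ from the unlabeled data so that its accuracy $P(R=S,\ \hat h(X_S)=Y)$ on a new sample is within $O_P(N^{-1/2})$ of the supremum over $\mathcal H$.*

Including a fixed embedding of view $m$ in $\phi_m$ gives root-$N$ estimates of the cluster prototypes. The prototype guarantees of Anonymous (2026, Theorems 3.4 and D.16) assume that the true memberships are given.

### 3.3 The Price of Ignoring the Pattern

Here only Assumption 2.1 is used. The *pattern-agnostic* rule maximizes $P(Y=k\mid X_S)$ when $R=S$, with any fixed tie-breaking. Let $W(p,\varpi)$ be the supremum, over all feature laws, of its error probability minus the Bayes error. Define

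$$\mathsf{Star}=\sum_S\min_{c\ge0}\sum_kp_k|\varpi_k(S)-c|,\qquad \mathsf{Match}=\max_x\sum_{k<l}x_{kl}\|\varpi_k-\varpi_l\|_1,$$

where $x_{kl}=x_{lk}\ge0$ and $\sum_{l\ne k}x_{kl}\le p_k$. These are weighted versions of the minimum star and maximum matching compared by Fekete & Meijer (2000).

**Theorem 3.4 (Worst-case value of the evidence).** *For every prior and all pattern laws,*

$$\tfrac12\,\mathsf{Star}\le\mathsf{Match}\le W(p,\varpi)\le\mathsf{Star}.$$

*If $K\le3$ or $\max_kp_k\ge\frac12$, then $W=\mathsf{Match}=\mathsf{Star}$. In particular, $W=\min(p_1,p_2)\|\varpi_1-\varpi_2\|_1$ for $K=2$.*

The optimality criterion of the evidence theorem is the special case $W=0$, since $\mathsf{Star}$ vanishes exactly when all $\varpi_k$ agree.

## 4 Conclusions and Future Work

Cluster-dependent missingness can identify clusters that complete data would leave undetermined. We found exactly when this happens for generic mechanisms, and bounded from both sides the cost of discarding the pattern.

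Three limitations remain. (1) We keep the evidence theorem's assumption that missingness depends on the cluster alone. (2) Theorem 3.1 holds almost everywhere, and some exclusion is necessary, since a table with equal rows carries no information. We do not bound the constants in Proposition 3.3 near the excluded set, or the time needed to compute $\hat\xi$. (3) For $K\ge4$ with no majority cluster, Theorem 3.4 leaves a factor of two.

## A Proofs

### A.1 Conventions and Auxiliary Results

Write $n=2^{M-1}$. Primes denote a competitor, and $A^+$ is the pseudoinverse of $A$. Distinct monomials are linearly independent, so outside a proper algebraic set of tables,

$$\operatorname{rank}A_S=\min\{K,2^{M-|S|}\}\quad\text{for all }S\neq\emptyset. \tag{3}$$

We assume (3) throughout, and also that $t_{1m},\dots,t_{Km}$ are distinct for each $m$. By inclusion-exclusion, the observed law is determined by the measures

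$$P(R\supseteq T,\ X_T\in\cdot\,)=\sum_kw_kt_k^TP_k^T,\qquad T\ne\emptyset. \tag{4}$$

We use two published facts.

**(F1)** A semialgebraic map does not increase dimension, and it preserves dimension if its fibers are finite. A discrete semialgebraic set is finite (van den Dries, 1998, Chapters 3 and 4).

**(F2)** Let $\mathcal X\subseteq\mathbb P^{D-1}(\mathbb C)$ be an irreducible reduced variety contained in no hyperplane. If $K+\dim\mathcal X<D$, the span of $K$ general points of $\mathcal X$ meets $\mathcal X$ only in those points (Chiantini & Ciliberto, 2002, Proposition 2.6).

Call $t\in(\mathbb R^M)^K$ *rigid at $k$* if every $V_m(t)$ has dimension $K$ and the directional derivatives satisfy

$$\partial_\theta a_m(t_k)\in V_m(t)\ \text{ for all }m\quad\Longrightarrow\quad\theta=0.$$

Call $t$ *rigid* if it is rigid at every $k$.

**Lemma A.1 (Rigidity).** *If $K\le\kappa(M)$, every table outside a proper algebraic set is rigid.*

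*Proof. Step 1 (one example suffices).* Rigidity at $k$ is injectivity of the linear map

$$(\theta,(c_{ml}))\longmapsto\Big(\partial_\theta a_m(t_k)-\sum_lc_{ml}\,a_m(t_l)\Big)_m,$$

whose matrix is polynomial in $t$. By symmetry in $k$, it suffices to find one real table that is rigid at $1$. Deleting other rows preserves this property, so take $K=\kappa(M)$. Since $K\ge2$, we have $M\ge3$.

For $M=3$, take $t_1=(0,0,0)$ and $t_2=(1,1,1)$. With $\{i,j,m\}=[3]$, the condition is that $(0,\theta_i,\theta_j,0)$ lies in the span of $(1,0,0,0)$ and $(1,1,1,1)$. This forces $\theta_i=\theta_j=0$.

*Step 2 (coordinates for $M\ge4$).* The map $E\mapsto E\setminus m$ is a bijection from the subsets of $[M]$ of even size onto the subsets of $[M]\setminus m$. We may therefore replace $a_m$ by its invertible linear image

$$b_m(s)=\Big(\prod_{j\in E\setminus m}s_j\prod_{j\notin E\cup m}(1-s_j)\Big)_{|E|\text{ even}}.$$

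At the vertex $\mathbf 1_E$, this is the unit vector indexed by $E$, for every $m$. Inside the cube it is proportional to $(y^{E\setminus m})_E$, where $y_j=s_j/(1-s_j)$.

Take $t_1=(\frac12,\dots,\frac12)$, and express directions at $t_1$ in the coordinates $\log y_j$. Write $\theta(F)=\sum_{j\in F}\theta_j$. Modulo $b_m(t_1)$, the derivative of $b_m$ in direction $\theta$ is a nonzero constant times $(\theta(E\setminus m))_E$.

*Step 3 (even $M$).* As the remaining $n-2$ rows, take the even vertices other than $\mathbf 1_\emptyset$ and $\mathbf 1_{[M]}$. Modulo their unit vectors, only the coordinates $\emptyset$ and $[M]$ remain. There $b_m(t_1)$ is a nonzero multiple of $(1,1)$, so $\dim V_m=n-1$.

The derivative becomes $(0,\theta([M]\setminus m))$. It lies in the span of $(1,1)$ only if $\theta_m=\theta([M])$. Summing over $m$ gives $\theta([M])=0$, and hence $\theta=0$.

*Step 4 (odd $M\ge5$).* Let $E_1=\{1,2\}$, $E_2=\{2,\dots,M\}$ and $t_2=(\frac23,\dots,\frac23)$. As the remaining $n-3$ rows, take the even vertices other than those of $\emptyset,E_1,E_2$. In these three remaining coordinates, $t_1$ and $t_2$ give nonzero multiples of

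$$(1,1,1)\qquad\text{and}\qquad(1,\,2^{|E_1\setminus m|},\,2^{|E_2\setminus m|}).$$

These are independent, so $\dim V_m=n-1$. The derivative $(0,\theta(E_1\setminus m),\theta(E_2\setminus m))$ lies in their span exactly when

$$(2^{|E_1\setminus m|}-1)\,\theta(E_2\setminus m)=(2^{|E_2\setminus m|}-1)\,\theta(E_1\setminus m).$$

Put $r=M-2$ and $q=2^r-1$. For $m\ge3$ the equation is $3(\theta(E_2)-\theta_m)=q(\theta_1+\theta_2)$, so $\theta_3=\dots=\theta_M=:c$. The equations for $m=1$, $m=2$ and $m\ge3$ then read

$$rc=2q\theta_2,\qquad rc=q\theta_1,\qquad3\big(\theta_2+(r-1)c\big)=q(\theta_1+\theta_2).$$

Eliminating $\theta_1$ and $\theta_2$ gives $c\,(r/q+r-2)=0$. As $r\ge3$, we get $c=0$ and then $\theta=0$. ∎

**Lemma A.2 (The subspaces and the mask determine the table).** *Let $K\le\kappa(M)$. For almost every $(p,t)$, the table $t$ is rigid, and every $(w',t')\in\mathbb R^K\times(0,1)^{KM}$ with*

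$$V_m(t')=V_m(t)\ \text{ for all }m,\qquad\Psi(w',t')=\Psi(w,t) \tag{5}$$

*is a relabeling of $(w,t)$.*

*Proof. Step 1 (finitely many tables).* Let $\Omega\subseteq(0,1)^{KM}$ be the open set on which all $V_m$ have dimension $K$. Define the rational map $\Phi(t)=(\Pi_m(t))_m$ on $\Omega$, where $\Pi_m$ is the orthogonal projector onto $V_m$. Differentiating $\Pi_ma_m(t_k)=a_m(t_k)$ in a direction $(\theta_1,\dots,\theta_K)$ gives

$$(d\Pi_m)\,a_m(t_k)=(I-\Pi_m)\,\partial_{\theta_k}a_m(t_k).$$

Thus $\Phi$ is an immersion on the open set $\Omega_0$ of rigid tables. The fibers of $\Phi|_{\Omega_0}$ are discrete, and hence finite.

By Lemma A.1 and (F1), $\Gamma=\Phi(\Omega\setminus\Omega_0)$ has dimension less than $KM$. By (F1) again, so does $\Omega_0\cap\Phi^{-1}(\Gamma)$. For almost every $t$, the entire fiber $\Phi^{-1}(\Phi(t))$ therefore lies in $\Omega_0$ and is finite.

*Step 2 (different tables have different mask spans).* Let $\mathcal X\subseteq\mathbb P^{2^M-2}$ be the Zariski closure of the points $[a(s)]$, $s\in(\mathbb C\setminus0)^M$. It is irreducible and lies in no hyperplane. The parametrization is injective, since $s_j=s^{\{i,j\}}/s^{\{i\}}$ for $i\neq j$. Hence $\dim\mathcal X=M$.

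For $M\ge3$ we have $\kappa(M)+M<2^M-1$, so (F2) applies. Its exceptional tables lie in a proper complex algebraic set, whose real points form a null set. Thus, for almost every $t$, the space $L(t)=\operatorname{span}_ka(t_k)$ contains $a(s)$ with $s\in(0,1)^M$ only when $s$ is a row of $t$.

For every $t'\in\Omega$, the rows are distinct. Also $\dim L(t')=K$, because the coordinates $T\ni m$ of $a(s)$ form $s_ma_m(s)$. Consequently $L(t)\not\subseteq L(t')$ unless $t'$ is a relabeling of $t$.

*Step 3 (the prior selects one table).* Fix $t$ satisfying Steps 1 and 2. Let $t'$ lie in its fiber and not be a relabeling of $t$. By Step 2, the condition $\Psi(w,t)\in L(t')$ confines $w$, and hence $p$, to a proper linear subspace. There are finitely many such $t'$, so almost every $p$ in the simplex avoids all these subspaces. For such $p$, (5) forces $t'=t$ after relabeling. Independence of the $a(t_k)$ then gives $w'=w$.

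The set of pairs $(p,t)$ at which the conclusion fails is semialgebraic, hence measurable. Fubini's theorem shows that it is null. ∎

**Lemma A.3 (Equation (5) is the only local constraint).** *Let the feature law be bounded. Every $(w',t')$ that satisfies (5) and is close enough to $(w,t)$ belongs to a competitor.*

*Proof.* Let $f_k$ be the density of $P_k$, and let $\mathsf E_m$ integrate out view $m$ against $\lambda_m$. The decomposition of Hoeffding (1948) is

$$f_k=1+\sum_{S\ne\emptyset}f_{k,S},\qquad f_{k,S}=\prod_{m\in S}(I-\mathsf E_m)\prod_{m\notin S}\mathsf E_m\,f_k.$$

Each $f_{k,S}$ is bounded, depends only on $x_S$, and has mean zero in each view in $S$. With $f_S=(f_{k,S})_k$, the measure (4) has density

$$\Psi(w,t)_T+\sum_{\emptyset\ne S\subseteq T}(A_Sf_S)_{T\setminus S}. \tag{6}$$

For $m\in S$, the column space of $A_S$ is a coordinate projection of $V_m$. By (5), $A_S$ and $A_S'$ thus have the same column space. Define

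$$f'_S=f_S+(A_S')^+(A_S-A_S')f_S,\qquad f'_k=1+\sum_{S\ne\emptyset}f'_{k,S}.$$

Then $A_S'f_S'=A_Sf_S$. Each $f'_{k,S}$ is a linear combination of the $f_{l,S}$, so it has the same mean-zero property, and $f_k'$ integrates to one. The pseudoinverse is continuous on matrices of constant rank. Hence $f_k'\to f_k$ uniformly as $(w',t')\to(w,t)$, and $f'_k$ is eventually positive.

Set $p_k'=w_k'Z(t_k')>0$. Since $Z(s)=\sum_{T\ne\emptyset}(-1)^{|T|+1}s^T$, equation (5) gives $\sum_kp_k'=1$. The new model has the same densities (6), so it is a competitor. ∎

### A.2 Proofs for the Threshold (Section 3.1)

**Proof of Theorem 3.1.** *(i) Identification.* The feature law is separating, so the vectors $(P_k^m(B))_k$ span $\mathbb R^K$ as $B$ varies. By (1), the observable vectors $\nu_m(B)$ span $V_m(t)$, which has dimension $K$ by (3).

For a competitor with $K'\le K$ clusters, these vectors lie in $V_m(t')$, whose dimension is at most $K'$. Hence $K'=K$ and $V_m(t')=V_m(t)$. Together with (2), this is (5). Lemma A.2 gives $(w',t')=(w,t)$ after relabeling, and so $p'=p$.

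If $K\le2^{M-|S|}$, then $A_S$ is injective. Equation (1) now determines every $P_k^S$, and therefore every $J_k^S$.

*(ii) Too few missing views.* Choose $v\ne0$ with $A_Sv=0$. No $\lambda_m$ is a point mass, since it dominates $K\ge2$ linearly independent laws. So there are bounded nonzero functions $g_m$ with $\lambda_m$-mean zero. Put $g=\prod_{m\in S}g_m$ and

$$P_k^\varepsilon=P_k+\varepsilon v_k\,g\,\lambda. \tag{7}$$

These are probability measures for small $|\varepsilon|$. If $T\not\supseteq S$, their marginals on $T$ are unchanged. If $T\supseteq S$, the density of (4) changes by $\varepsilon(A_Sv)_{T\setminus S}\,g=0$. Each small $\varepsilon$ thus gives a competitor with the same $p$ and $t$. Different values of $\varepsilon$ give different tuples $(J_k^S)_k$, and at most $K!$ of them are relabelings of the original.

*(iii) Too many clusters.* If $|S|\ge2$, then $K>\kappa(M)\ge2^{M-|S|}$, and part (ii) applies. The pattern laws determine the table, because $\varpi_k(\{i,j\})/\varpi_k(\{i\})=t_{kj}/(1-t_{kj})$. It remains to change both the table and the single-view posteriors.

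Suppose that a competitor has the same posterior at $\{m\}$ after some relabeling. Normalizing $J_k^m$ gives $P_k'^{\,m}=P_k^m$. By (1) and linear independence, $A_m'=A_m$, which means

$$w_k't_{km}'=w_kt_{km},\qquad t_{kj}'=t_{kj}\quad\text{for all }k\text{ and all }j\ne m. \tag{8}$$

By Lemma A.3, it suffices to find solutions of (5) arbitrarily near $(w,t)$ for which no relabeling gives $t'=t$ or gives (8) for any $m$.

*Case $K\ge n$.* Here $V_m=\mathbb R^n$ at $t$ and nearby, so (5) reduces to the equation for $\Psi$. For $w>0$, the image of $d\Psi$ is spanned by the vectors $a(t_k)$ and their partial derivatives. Its rank therefore depends only on $t$, and is maximal outside a proper algebraic set, which we exclude.

By the constant rank theorem, the level set of $\Psi$ is locally a manifold of dimension at least

$$K(M+1)-(2n-1)\ge K+1.$$

Each condition (8), and also the condition $t'=t$, defines a manifold of dimension $K$ parametrized by $w'$. The finitely many relabelings of these manifolds cannot cover a neighborhood of $(w,t)$ in the level set.

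*Case $M=K=3$.* Put $u_k=t_{k1}$. For $j=1,2,3$, let $\gamma_j=e_j/d_j$ be the real Möbius map with $\gamma_j(u_k)=t_{kj}$ for $k=1,2,3$. Here $e_j$ and $d_j$ are affine functions, and $d_j(u_k)\ne0$. The curve $\gamma=(\gamma_1,\gamma_2,\gamma_3)$ passes through the three rows of $t$.

Multiplying $a_m(\gamma(u))$ by $\prod_{j\ne m}d_j(u)$ gives a vector polynomial of degree at most two. All its values lie in a fixed space of dimension at most three. That space contains $V_m(t)$, so it equals $V_m(t)$ by (3). Hence the table $t_k'=\gamma(u_k')$ has $V_m(t')=V_m(t)$ whenever $u'$ is near $u$.

Similarly, with $d=d_1d_2d_3$, the vector $d(u)a(\gamma(u))$ is a polynomial of degree at most three. Therefore $\Psi(w',t')$ is a fixed linear function of

$$\sum_{k=1}^3z_k'\,(1,u_k',u_k'^{\,2},u_k'^{\,3}),\qquad z_k'=w_k'/d(u_k').$$

This map from $(z',u')\in\mathbb R^6$ to $\mathbb R^4$ is a submersion at $(z,u)$. Indeed, a linear form annihilating its differential would be a polynomial of degree at most three with three distinct double roots, hence zero. Its level set is thus locally a surface of solutions of (5).

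On that surface, $u'=u$ forces $z'=z$ by Vandermonde independence. So there are arbitrarily close solutions with $u'\ne u$. Möbius maps are injective, so every column of $t'$ then differs from the corresponding column of $t$. The entries of that column of $t$ are distinct, so a sufficiently small nonzero change is not a permutation. This rules out both (8) and $t'=t$ under every relabeling.

*(iv) No common Bayes rule.* Let $c_k=p_k\varpi_k(S)$ and $0<\delta<\min_kc_k$. Let each view take values in $\{-1,0\}\cup[K]$, and let $\lambda$ be uniform on $\{-1,0\}^M$. Define $P_k$ by placing mass $1-\delta/c_k$ at $(k,\dots,k)$ and distributing the rest according to $\lambda$.

Apply (7) with $g=\prod_{m\in S}(-1)^{x_m}$ and with parameters $\pm\varepsilon$, for small $\varepsilon>0$. The two feature laws are separating, and they give the same observed law. Comparing them on $\{R=S\}$ shows that $\sum_kc_kv_k=0$. Since $v\neq0$, the numbers $c_kv_k$ are not all equal.

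At $x_S=(k,\dots,k)$, the unique Bayes label is $k$ in both models. A common rule must therefore use the same relabeling for both. At $x_S=0$, the two posteriors are proportional to $\delta\pm\varepsilon c_kv_k$, and their sets of maximizers are disjoint. All these points have positive probability, so no common Bayes rule exists. ∎

### A.3 Proofs for Complete Samples and Estimation (Section 3.2)

**Proof of Corollary 3.2.** Take a competitor in the same class and relabel it by Theorem 3.1(i). Write $J_k=J_k^{[M]}$ and $\nu=\sum_kJ_k=\sum_kJ_k'$. Let $\rho_k$ and $\rho_k'$ be the densities of $J_k$ and $J_k'$ with respect to $\nu$. It suffices to show that $\rho=\rho'$, since this gives $P_k=P_k'$.

(i) In this class, $P(Y=k\mid X)=P(Y=k\mid C)=P(Y=k\mid X^{(1)})$. The last expression is identified, because $p$ and the $P_k^1$ are. Now use $\rho_k\propto\varpi_k([M])\,P(Y=k\mid X)$.

(ii) By Theorem 3.1(i), $J_k$ and $J_k'$ have the same marginals on every set of at most $d$ views. Each summand of $s_k$ or $s_k'$ therefore has the same finite integral under both. The normalizing constants of the posteriors cancel because $\sum_k(\rho_k-\rho_k')=0$. Thus

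$$\int\sum_k(\rho_k-\rho_k')\log\frac{\rho_k}{\rho_k'}\,d\nu=\sum_k\int(s_k-s_k')\,d(J_k-J_k')=0.$$

The left integrand is nonnegative and vanishes only where $\rho=\rho'$. ∎

**Proof of Proposition 3.3.** *Step 1 (global injectivity).* Let $H(\xi)=(A_mU_m^\top)_m$. The column space of $H_m$ is $V_m(t)$, and the first columns of the $H_m$ together list the entries of $\Psi(w,t)$. So $H(\xi')=H(\xi)$ implies (5). Lemma A.2 and the injectivity of $A_m$ show that $\xi'$ is a relabeling of $\xi$.

*Step 2 (injective differential).* Suppose that $(dA_m)U_m^\top+A_m\,dU_m^\top=0$ for all $m$. Multiply by $I-\Pi_m$ and use $\operatorname{rank}U_m=K$ to get $(I-\Pi_m)\,dA_m=0$. Rigidity gives $dt=0$. The first column of the original equation now reads $A_m(dw_k/w_k)_k=0$. Hence $dw=0$, and then $dU_m=0$.

*Step 3 (rate).* By Steps 1 and 2 and compactness, there is $c>0$ such that

$$\|H(\xi')-H(\xi)\|\ge c\min_\sigma\|\xi'-\sigma\xi\|$$

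on the parameter set, where $\sigma$ ranges over relabelings. By the definition of $\hat\xi$,

$$\|H(\hat\xi)-H(\xi)\|\le2\|\hat H-H(\xi)\|=O_P(N^{-1/2}).$$

This proves (i).

*Step 4 (decision rules).* We invert the mixing matrix, as in learning with noisy labels (Natarajan et al., 2013). By (1), the accuracy of $h$ at $S$ equals

$$\sum_kp_k\varpi_k(S)\,\big[A_S^+\nu_S(\{h=k\})\big]_k.$$

The coefficients are smooth in $(w,t)$ near the truth, since $A_S$ has full column rank. The empirical version of $\nu_S$ is uniformly within $O_P(N^{-1/2})$ of $\nu_S$ on a countable VC class (van der Vaart, 1998, Chapter 19). The plug-in accuracy is therefore uniformly within $O_P(N^{-1/2})$ of the true accuracy. Any rule that maximizes it to within $1/N$ satisfies (ii). ∎

### A.4 Proof for the Price of Ignoring the Pattern (Section 3.3)

**Proof of Theorem 3.4.** *Step 1 ($W\le\mathsf{Star}$).* Fix $S$. Let $q_k=P(Y=k\mid X_S)$, and let $h$ be the agnostic label. Pattern $S$ contributes $\mathbb E[\max_kq_k\varpi_k(S)-q_h\varpi_h(S)]$ to the excess risk, where the expectation uses the unconditional law of $X_S$. For $c\ge0$, the inequality $q_k\le q_h$ gives

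$$q_k\varpi_k(S)-q_h\varpi_h(S)\le q_k(\varpi_k(S)-c)-q_h(\varpi_h(S)-c)\le\sum_jq_j|\varpi_j(S)-c|.$$

Take expectations using $\mathbb Eq_j=p_j$, minimize over $c$, and sum over $S$.

*Step 2 ($W\ge\mathsf{Match}$).* One feature law must mislead the agnostic rule at all patterns simultaneously, including nested ones. We use additive secret sharing; see Brooks et al. (2022) for related constructions of nested information.

Fix a feasible $x$. Draw a set $G\ni Y$ with

$$P(Y=k,\ G=\{k,l\})=x_{kl},\qquad P(Y=k,\ G=\{k\})=p_k-\sum_{l\ne k}x_{kl}.$$

Given a two-element $G$, both of its labels are equally likely. Let $b_G(S)\in G$ minimize $\varpi_k(S)$ over $k\in G$, and put $\delta_S=\delta\,2^{M|S|}$ for some $\delta>0$.

Given $(G,Y)$, draw independent bits $\sigma_S$ for $S\ne\emptyset$. If $Y=b_G(S)$, set $\sigma_S=0$. Otherwise let $\sigma_S=0$ with probability $e^{-\delta_S}$. Independently for each $S$, draw bits $(u_{S,m})_{m\in S}$ uniformly subject to having sum $\sigma_S$ modulo two. Define

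$$X^{(m)}=\big(G,(u_{S,m})_{S\ni m}\big).$$

These views take finitely many values, so they can be encoded in any Euclidean space.

The views in $T$ reveal $G$ and $(\sigma_S)_{S\subseteq T}$. They reveal nothing further about $Y$, because any proper subfamily of the shares of a bit is uniform. Let $\mathcal E$ be the event that all $\sigma_S$ vanish, so that $P(\mathcal E^c)\le\sum_S\delta_S$. On $\mathcal E$, when $|G|=2$, the agnostic log-odds at $T$ in favor of $b_G(T)$ are at least

$$\delta_T-\sum_{\emptyset\ne S\subsetneq T}\delta_S>0.$$

So on $\mathcal E$, the agnostic rule agrees with the rule that outputs $b_G(R)$. The latter has accuracy

$$P(|G|=1)+\sum_{k<l}x_{kl}\sum_S\min\{\varpi_k(S),\varpi_l(S)\}.$$

The rule that outputs the other element of a two-element $G$ has this accuracy with $\max$ in place of $\min$. The excess risk is therefore at least

$$\sum_{k<l}x_{kl}\|\varpi_k-\varpi_l\|_1-P(\mathcal E^c).$$

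Let $\delta\to0$ and maximize over $x$.

*Step 3 ($\mathsf{Star}\le2\,\mathsf{Match}$).* Average the choices $c=\varpi_l(S)$ with weights $p_l$. This gives $\mathsf{Star}\le2\sum_{k<l}p_kp_l\|\varpi_k-\varpi_l\|_1$, and $x_{kl}=p_kp_l$ is feasible.

*Step 4 (equality).* Suppose that $p_j\ge\frac12$. Then it is feasible to take $x_{jk}=p_k$ for $k\ne j$ and all other weights zero. The resulting value is $\sum_kp_k\|\varpi_k-\varpi_j\|_1$, which is at least $\mathsf{Star}$ by the choice $c=\varpi_j(S)$. This covers $K=2$ and gives the stated formula.

If $K=3$ and every $p_j<\frac12$, put $x_{kl}=\frac12-p_j$ for $\{j,k,l\}=[3]$. Then $\sum_{l\ne k}x_{kl}=p_k$. Let $c_S$ be the middle one of the three values $\varpi_k(S)$. Every pair $k\neq l$ satisfies

$$|\varpi_k(S)-\varpi_l(S)|=|\varpi_k(S)-c_S|+|\varpi_l(S)-c_S|.$$

The value of $x$ is thus $\sum_S\sum_kp_k|\varpi_k(S)-c_S|\ge\mathsf{Star}$. ∎
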